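# An Elimination Proof of the Nullspace Characterization of Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaba, You, Robinson, Mallada and Vidal showed that *subspace-preserving recovery* by $\ell_1$-minimization is equivalent to the *subspace nullspace property*. Their proof, like earlier proofs of related criteria, treats necessity and sufficiency separately and argues by contradiction from a hypothetical bad minimizer. This paper obtains both directions from one computation. We minimize out the coefficients of the correct subspace, which turns recovery into an inequality for a norm on that subspace. The triangle inequality identifies the worst signal, and the inequality at that signal is the subspace nullspace property. The same norm yields the geometric form of the criterion without duality or polar sets.

## 1. Introduction

When data from several classes lie in a union of subspaces, a new point can be classified by writing it as a combination of the data with least $\ell_1$-norm and seeing which class is used (Wright et al., 2009). A similar principle underlies sparse subspace clustering (Elhamifar & Vidal, 2013). The analysis of these methods asks when the optimal coefficients are *subspace-preserving*, that is, supported on the data from the subspace of the point being represented.

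Several exact answers are known. Elhamifar & Vidal (2012, Thm. 1; 2013, Thm. 2) compare the optimal values of two programs, one using the correct data and one using the remaining data; see also You & Vidal (2015, Thm. 3). Robinson et al. (2019) give a criterion based on dual certificates. The main theorem of Kaba et al. (2021a) characterizes recovery by the subspace nullspace property (SNSP). Its proof and that of Elhamifar and Vidal follow the pattern of the classical nullspace theorem (Foucart & Rauhut, 2013, Thm. 4.4). One argument builds a test signal, and a second shows that a minimizer with the wrong support could be improved.

In this paper, we compute the least cost of using any prescribed coefficients outside the correct subspace, and read the theorem off the formula. Our contributions are the following.

- We prove the main theorem of Kaba et al. (2021a) at full strength by a chain of two equivalences (Thm. 1). There is no separate converse, argument by contradiction, or improvement of a supposed minimizer, and no earlier recovery result is used.
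- We obtain their geometric characterization by rescaling one inequality (Thm. 2). This removes the linear programming duality and the polarity theorem on which the original proof relies.

For completeness, we also prove their extreme point characterization in the same notation (Thm. 3). All three statements are due to Kaba et al. (2021a) and carry their numbering. Only the proofs of Thms. 1 and 2 are offered as simplifications.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation and Preliminaries

Let $\mathbf X\in\mathbb R^{D\times N}$ and $P\subseteq[N]:=\{1,\dots,N\}$. We write $P^c$ for the complement of $P$, $\mathbf X_P$ for the columns of $\mathbf X$ indexed by $P$, and $\mathbf c_P$ for the corresponding entries of $\mathbf c\in\mathbb R^N$. The closed unit $\ell_1$-ball of $\mathbb R^m$ is $\mathbb B_1^m$. Thus $\mathcal K(\mathbf X_P):=\mathbf X_P\mathbb B_1^{|P|}$ is the convex hull of the columns of $\pm\mathbf X_P$, taken to be $\{\mathbf 0\}$ if $P$ is empty. Support, nullspace, relative interior and extreme points are denoted by $\operatorname{Supp}$, $\operatorname{Null}$, $\operatorname{rinte}$ and $\operatorname{Ext}$.

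The $\ell_1$-norm attains its minimum on every nonempty affine set, since its sublevel sets are compact. For $\mathbf y$ in $\mathcal S_P:=\operatorname{im}(\mathbf X_P)$, put

$$\|\mathbf y\|_P:=\min\{\|\mathbf z\|_1:\mathbf X_P\mathbf z=\mathbf y\}.$$

This is the usual quotient norm on $\mathcal S_P$. It is absolutely homogeneous and vanishes only at $\mathbf 0$. It satisfies the triangle inequality because representations of two vectors add up to a representation of their sum.

### 2.2. Subspace-Preserving Recovery

Let $\mathcal P$ be the partition of $[N]$ that groups the columns of $\mathbf X$ by class. The subspace of the class $P\in\mathcal P$ is $\mathcal S_P$. Given $\mathbf y\in\mathcal S_P$, basis pursuit solves

$$\min_{\mathbf c\in\mathbb R^N}\|\mathbf c\|_1\quad\text{s.t.}\quad \mathbf X\mathbf c=\mathbf y. \tag{1}$$

We say that *recovery holds on* $\mathcal S_P$ if, for every $\mathbf y\in\mathcal S_P$, every minimizer of (1) is supported in $P$. The question is:

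**(Q)** For which $\mathbf X$ and $\mathcal P$ does recovery hold on $\mathcal S_P$ for every $P\in\mathcal P$?

The matrix and the partition are arbitrary throughout. In particular, the subspaces may intersect, the columns need not be normalized, and minimizers need not be unique.

## 3. The Subspace Nullspace Property by Elimination

We first recall the condition that answers **(Q)**.

**Definition 1** (SNSP; Kaba et al., 2021a). *Let*

$$\operatorname{Null}(\mathbf X,\mathcal P):=\{\eta\in\operatorname{Null}(\mathbf X):\operatorname{Supp}(\eta)\not\subseteq Q\text{ for all }Q\in\mathcal P\}.$$

*The matrix $\mathbf X$ has the SNSP if every $P\in\mathcal P$ and every $\eta\in\operatorname{Null}(\mathbf X,\mathcal P)$ satisfy*

$$\|\mathbf X_P\eta_P\|_P<\|\eta_{P^c}\|_1. \tag{2}$$

The left side of (2) is our notation for the minimum of $\|\mathbf z\|_1$ subject to $\mathbf X_P\mathbf z=\mathbf X_P\eta_P$, so this is exactly the original definition.

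**Theorem 1.** *Recovery holds on $\mathcal S_P$ for every $P\in\mathcal P$ if and only if $\mathbf X$ has the SNSP.*

*Proof.* Fix $P\in\mathcal P$, and write $\mathbf y\in\mathcal S_P$ as $\mathbf X\bar{\mathbf c}$ with $\bar{\mathbf c}$ supported in $P$. The feasible points of (1) are the vectors $\mathbf c=\bar{\mathbf c}-\eta$ with $\eta\in\operatorname{Null}(\mathbf X)$. If only the part $\mathbf c_{P^c}=-\eta_{P^c}$ is prescribed, the constraint on the rest is $\mathbf X_P\mathbf c_P=\mathbf y-\mathbf X_P\eta_P$. The least value of $\|\mathbf c\|_1$ is then

$$\|\mathbf y-\mathbf X_P\eta_P\|_P+\|\eta_{P^c}\|_1. \tag{3}$$

For $\mathbf c_{P^c}=\mathbf 0$ this value is $\|\mathbf y\|_P$. Since all the minima are attained, recovery says exactly that every other choice of $\mathbf c_{P^c}$ gives a larger value. Hence, with $\eta$ ranging over the null vectors with $\eta_{P^c}\ne\mathbf 0$,

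$$
\begin{aligned}
\text{recovery holds on }\mathcal S_P
&\iff \|\mathbf y\|_P-\|\mathbf y-\mathbf X_P\eta_P\|_P<\|\eta_{P^c}\|_1 &&\text{for all }\eta\text{ and all }\mathbf y\in\mathcal S_P\\
&\iff \|\mathbf X_P\eta_P\|_P<\|\eta_{P^c}\|_1 &&\text{for all }\eta.
\end{aligned}
\tag{4}
$$

The second equivalence holds because the difference of norms is at most $\|\mathbf X_P\eta_P\|_P$ by the triangle inequality, with equality at $\mathbf y=\mathbf X_P\eta_P$.

The last line of (4) is the requirement of Defn. 1 for $P$. Indeed, the range of $\eta$ consists of $\operatorname{Null}(\mathbf X,\mathcal P)$ and the nonzero null vectors supported in a single other class. The latter have $\eta_P=\mathbf 0$ and satisfy the inequality automatically. $\square$

The computation also explains the condition. Using the coefficients $-\eta_{P^c}$ outside the class costs $\|\eta_{P^c}\|_1$. The largest saving they can produce inside the class, over all signals, is exactly $\|\mathbf X_P\eta_P\|_P$. The SNSP says that the saving is always less than the cost.

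**Relation with the original proof.** Kaba et al. (2021a) prove necessity by showing that a restricted and an unrestricted program have the same value. For sufficiency they assume a minimizer with the wrong support. One contradiction shows that its difference from $\bar{\mathbf c}$ lies in $\operatorname{Null}(\mathbf X,\mathcal P)$. A second follows from six successive relations for the optimal value, which include a change of variables and a restriction of the feasible set. These estimates go in only one direction. Formula (3) is exact, so it serves both directions at once.

**Relation with exchange arguments.** The shortest earlier route that we know is to adapt the argument of Elhamifar & Vidal (2012, Thm. 1). It takes minimizers of two auxiliary programs, with dictionaries $\mathbf X_P$ and $\mathbf X_{P^c}$, and proves each direction by contradiction. Sufficiency comes from exchanging the wrong part of a supposed minimizer for a cheaper one. The resulting comparison of optimal values must then be translated into a statement about null vectors. Our proof needs no program for $\mathbf X_{P^c}$, neither contradiction, and no such translation.

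The triangle inequality and the test signal $\mathbf X_P\eta_P$ are inherited from these arguments and from the classical one. The simplification is to eliminate $\mathbf c_P$ first, after which they merge into the evaluation of a single maximum. Partial minimization is itself standard (Boyd & Vandenberghe, 2004, Sect. 4.1.3). A nullspace property that optimizes over equivalent representations appears earlier in Chen et al. (2013).

Our proof rests on two properties of the $\ell_1$-norm: additivity over $P$ and $P^c$, used in (3), and the triangle inequality, used in (4). Neither can simply be dropped.

**Example 1.** *Let $\mathbf x_1,\mathbf x_2,\mathbf x_3\in\mathbb R^2$ be unit vectors with sum zero, each forming its own class. The nullspace is spanned by $(1,1,1)^\top$. Replace $\|\cdot\|_1$ everywhere by $\|\cdot\|_2$, which has only the second property, or by $\|\cdot\|_2^2$, which has only the first. The analogue of (2) holds, since it reads $1<\sqrt2$ or $1<2$. Yet in both cases the minimizer for $\mathbf y=\mathbf x_1$ is $(2/3,-1/3,-1/3)^\top$, so recovery fails.*

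## 4. The Geometric Characterization of SNSP without Duality

The closed unit ball of $\|\cdot\|_P$ is $\mathcal K(\mathbf X_P)$, directly from the definitions. Its open unit ball is therefore $\operatorname{rinte}(\mathcal K(\mathbf X_P))$. This link between optimal values and convex hulls is familiar; see Elhamifar & Vidal (2013). It is all that the next result needs.

**Theorem 2.** *The matrix $\mathbf X$ has the SNSP if and only if every $P\in\mathcal P$ satisfies*

$$\mathcal S_P\cap\mathcal K(\mathbf X_{P^c})\subseteq\operatorname{rinte}(\mathcal K(\mathbf X_P)). \tag{5}$$

*Proof.* Fix $P$. A vector $\mathbf u$ equals $-\eta_{P^c}$ for some $\eta\in\operatorname{Null}(\mathbf X)$ exactly when $\mathbf X_{P^c}\mathbf u\in\mathcal S_P$, and then $\mathbf X_{P^c}\mathbf u=\mathbf X_P\eta_P$. So the last line of (4) says that $\|\mathbf X_{P^c}\mathbf u\|_P<\|\mathbf u\|_1$ for all such $\mathbf u\neq\mathbf 0$. By homogeneity, this is equivalent to

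$$\|\mathbf X_{P^c}\mathbf u\|_P<1\quad\text{whenever}\quad\mathbf X_{P^c}\mathbf u\in\mathcal S_P\ \text{ and }\ \|\mathbf u\|_1\le1,$$

which is (5). $\square$

**Relation with the proof by duality.** The original proof passes to the dual linear program, rewrites the resulting inequality with a polar set, and computes that polar using Rockafellar (1970, Cor. 16.3.2). It then compares several auxiliary sets to pass from the $\ell_1$-sphere to the $\ell_1$-ball. The two dualizations undo each other, and working with $\|\cdot\|_P$ avoids both.

## 5. Reduction of SNSP to Extreme Points

The polytope $\mathcal C:=\operatorname{Null}(\mathbf X)\cap\mathbb B_1^N$ is the convex hull of its finitely many extreme points. The next proof is the standard convexity argument, used for ordinary sparse recovery by Kaba et al. (2021b, Lem. 3).

**Theorem 3.** *The matrix $\mathbf X$ has the SNSP if and only if every $P\in\mathcal P$ and every $\eta\in\operatorname{Ext}(\mathcal C)\cap\operatorname{Null}(\mathbf X,\mathcal P)$ satisfy*

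$$h_P(\eta):=\|\eta_P\|_1+\|\mathbf X_P\eta_P\|_P<1. \tag{6}$$

*Proof.* When $\|\eta\|_1=1$, inequalities (2) and (6) are equivalent. Nonzero extreme points of $\mathcal C$ have norm one, so the SNSP implies (6).

Conversely, assume (6) and fix $P$. At an extreme point supported in $P$ we have $\mathbf X_P\eta_P=\mathbf 0$, so $h_P\le1$. At one supported in another class we have $h_P=0$, and at all the others $h_P<1$ by assumption. Now take any $\eta\in\operatorname{Null}(\mathbf X,\mathcal P)$, scaled so that $\|\eta\|_1=1$, and write it as a convex combination of extreme points with positive weights. At least one of them is not supported in $P$, since $\eta$ is not. Convexity of $h_P$ gives $h_P(\eta)<1$, which is (2). $\square$

## 6. Conclusion

Eliminating the coefficients of the correct class reduces subspace-preserving recovery to an inequality for one quotient norm. Its worst case over all signals is the SNSP, and its restatement in terms of unit balls is the geometric criterion. Both characterizations therefore follow in full generality from the cost formula (3) and the elementary properties of a norm.
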